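# Soft batch correction achieves the exact minimax risk with many batches and missing clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch correction removes technical shifts from single-cell data whose cell types are unobserved. In a Gaussian mixture model with cluster-specific batch effects, Cao and Ma (2025) found the optimal error up to $1+o(1)$ factors in two exponents. Their theory assumes a bounded number of batches, balanced clusters in every batch, a diverging signal-to-noise ratio and a good initialization.

We determine the local minimax risk itself up to a factor $1+o(1)$. It is the sum of an oracle posterior variance and an explicit degrees-of-freedom term. The result allows any number of batches, clusters that are absent from some batches, a growing dimension and a bounded signal-to-noise ratio. A soft correction attains this risk in expectation, without an initial clustering. In the regime of Cao and Ma we also find the exact risk of hard-assignment corrections, which can be larger by a factor $4/\pi$.

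## 1 Introduction

Single-cell studies routinely pool cells measured in different laboratories, on different days or from different donors. Each batch carries a technical shift, which may depend on the unobserved cell type and must be removed before cells are compared. Atlas projects add two complications: the number of batches is large, and a batch often contains only some of the cell types.

Harmony, Seurat and LIGER are widely used for this task (Korsunsky et al., 2019; Stuart et al., 2019; Welch et al., 2019). Identifiability has been studied in other models by Luo and Wei (2019) and by Song et al. (2020), including designs with missing types. The minimax theory begins with Cao and Ma (2025). For $n$ cells and a signal-to-noise ratio $\mathrm{SNR}$, they proved the lower bound
$$\exp\Big(-(1+o(1))\frac{\mathrm{SNR}^2}{8}\Big)+\exp\big(-(1+o(1))\log n\big),\tag{1}$$
and showed that their algorithm, MoDaH, meets it with high probability when well initialized. The rate (1) leaves factors $e^{o(\mathrm{SNR}^2)}$ and $n^{o(1)}$ undetermined. They posed missing clusters and a diverging number of batches as open problems.

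The first term of (1) comes from the clustering theory of Chen and Zhang (2024). Huang and Gu (2025) and Chen and Yang (2026) extend that theory to high dimensions, again at the level of exponents. Tian et al. (2022) and Chakraborty and Nandy (2026) study clustering across related mixtures, and Ding et al. (2026) analyze batch alignment on a manifold. These works concern other losses. To our knowledge, (1) is still the sharpest result for the correction loss.

This paper replaces (1) by an exact first-order formula, with nonasymptotic error terms, under conditions that cover both open problems. The formula also shows that hard assignment can be suboptimal at first order, which a bound on exponents cannot detect.

### 1.1 Model and Problem Formulation

**Model.** We use the model of Cao and Ma (2025). Batch $b\in[B]$ has $n_b$ cells, and we write $n=\sum_b n_b$ and $m=\min_b n_b$. Cell $i$ of batch $b$ has a fixed unknown label $a_{bi}\in[K]$. The observations are independent, with
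$$X_{bi}\sim N(\theta_{bk},\Sigma_k)\ \text{ in }\mathbb R^d\quad\text{if }a_{bi}=k.\tag{2}$$
Let $n_{bk}$ count the cells of cluster $k$ in batch $b$. Put $N_k=\sum_b n_{bk}$, $\mathcal K_b=\{k:n_{bk}>0\}$ and $B_k=\#\{b:n_{bk}>0\}$. The cluster centers and batch effects are
$$\mu_k=\frac1{N_k}\sum_b n_{bk}\theta_{bk},\qquad \beta_{bk}=\theta_{bk}-\mu_k\quad(k\in\mathcal K_b),$$
so that $\sum_b n_{bk}\beta_{bk}=0$. We call $P=(a,\theta,\Sigma)$ a configuration. The sets $\mathcal K_b$ are unknown.

**Batch correction as an inference problem.** A *correction* is a possibly randomized estimator $\hat g=(\hat g_{bi})$, and the corrected data are $X_{bi}-\hat g_{bi}$. It is *hard* if it takes at most $K$ values in each batch. Hard corrections are exactly the estimators $\hat\beta_{b\hat a_{bi}}$ considered by Cao and Ma. We treat both this class and the class of all corrections.

**Loss function.** The risk is the expectation of their loss:
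$$R(\hat g,P)=\mathbb E_P\,\frac1n\sum_{b,i}\|\hat g_{bi}-\beta_{ba_{bi}}\|^2.\tag{3}$$
Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.

**Asymptotic regime and minimax risk.** We fix $K$ and bounds on the covariance spectra, and let $m\to\infty$ with $B$ unrestricted. Under Condition 1 below, the minimax risk over a small neighborhood of $P$ is
$$(1+o(1))(M+V),\qquad V=\frac1n\sum_{k=1}^K(B_k-1)\operatorname{tr}\Sigma_k,\tag{4}$$
where $M$ is the explicit integral in Definition 1.

Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendix.

## 2 Methodology

If the mixture in a batch were known, the natural correction under squared loss would be the posterior mean of the batch effect. Our estimator imitates this rule. It fits each batch separately, so a batch need not contain every cluster, and then matches the fitted components across batches.

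Fix $\lambda\ge1$ and write $\Lambda_b=d+\log n_b$. Let $\mathcal G$ consist of the mixtures of at most $K$ Gaussians whose means are at least $2$ apart and whose covariances have spectra in $[1/\lambda,\lambda]$. Let $\mathcal G_b\subset\mathcal G$ consist of those whose weights are all at least $\Lambda_b/\sqrt{n_b}$. Let $\mathcal A$ be the class of intersections of at most $6K$ half-spaces, and put $\|F-G\|_{\mathcal A}=\sup_{A\in\mathcal A}|F(A)-G(A)|$.

**Algorithm 1 (Soft and hard batch correction).**

*Input:* the data, $K$, the constants $\lambda,\kappa,r$ of Condition 1, and, for the hard output, a number $q\ge1$.

1. **Fit.** For each $b$, choose $G_b\in\mathcal G_b$ whose $\|\cdot\|_{\mathcal A}$-distance to the empirical distribution of the batch is within $n_b^{-1/2}$ of the infimum. Let $\tilde w_{bj}(x)$ be the posterior probability of component $j$ of $G_b$ at $x$.
2. **Update.** Perform one EM update:
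$$\hat n_{bj}=\sum_i\tilde w_{bj}(X_{bi}),\qquad \hat\theta_{bj}=\frac1{\hat n_{bj}}\sum_i\tilde w_{bj}(X_{bi})X_{bi}.$$
3. **Match.** For $k=1,\dots,K$, while unlabeled components remain, draw one of them as a pivot with probability proportional to $\hat n_{bj}$. Give label $k$ to every unlabeled component whose $\hat\theta$ is within $(2+\kappa/2)r$ of the pivot's.
4. **Center.** Let $\hat\mu_k$ be the $\hat n_{bj}$-weighted average of the $\hat\theta_{bj}$ with label $k$. For such a component, let $\hat\beta_{bj}$ be the projection of $\hat\theta_{bj}-\hat\mu_k$ onto $\{y:\|y\|\le r\}$. Set $\hat\beta_{bj}=0$ for unlabeled components.

*Output:* the soft correction $\hat g^{\rm soft}_{bi}=\sum_j\tilde w_{bj}(X_{bi})\hat\beta_{bj}$, or the hard correction $\hat g^{\rm hard}_{bi}$, which equals $\hat\beta_{bl}$ with probability proportional to
$$\Big(n_b^{-2}+\sum_j\tilde w_{bj}(X_{bi})\|\hat\beta_{bj}-\hat\beta_{bl}\|^2\Big)^{-q}.$$

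Step 1 is a minimum distance estimator, as in Chen (1995). Step 3 adapts the random pivot rule of Ailon et al. (2008). When $B$ is very large, some batches will be fitted badly, and sampling by size makes it unlikely that they supply a pivot.

The analysis uses Step 1 only through its accuracy (Lemma 2). We make no claim about its running time when $d$ grows. For fixed $d$, it can be replaced by a search over polynomially many candidates, described at the end of Appendix D.

## 3 Theoretical Results

We first define the oracle risks and state the regularity conditions. The lower bound and the matching upper bound follow. The main difficulty on both sides is to show that the cost of the unknown labels and the cost of the unknown means add with constant one, even when they are of the same order.

### 3.1 Preliminaries

**Definition 1 (Oracle risks).** For $k\in\mathcal K_b$, let $p_{bk}=n_{bk}/n_b$ and let $\phi_{bk}$ be the density of $N(\theta_{bk},\Sigma_k)$. With all cluster indices ranging over $\mathcal K_b$, put
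$$f_b=\sum_kp_{bk}\phi_{bk},\qquad w_{bk}=\frac{p_{bk}\phi_{bk}}{f_b},\qquad g_b=\sum_kw_{bk}\beta_{bk},$$
$$v_b=\sum_kw_{bk}\|\beta_{bk}-g_b\|^2=\sum_{k<l}w_{bk}w_{bl}\|\beta_{bk}-\beta_{bl}\|^2,$$
$$c_{bl}=\sum_kw_{bk}\|\beta_{bk}-\beta_{bl}\|^2,\qquad c_b=\min_lc_{bl}.$$
The soft and hard oracle risks are
$$M_b=\int v_bf_b,\qquad H_b=\int c_bf_b,\qquad M=\sum_b\frac{n_b}nM_b,\qquad H=\sum_b\frac{n_b}nH_b.$$

Thus $M$ is the risk of the posterior mean $g_b(X_{bi})$, and $H$ is the risk of the best rule that selects one of the true $\beta_{bl}$ from $X_{bi}$. The signal-to-noise ratio of Cao and Ma is
$$\mathrm{SNR}=2\min_{b}\min_{k\ne l\in\mathcal K_b}\inf\big\{\|\Sigma_k^{-1/2}(x-\theta_{bk})\|:\phi_{bl}(x)\ge\phi_{bk}(x)\big\}.$$

**Proposition 1.**

(a) *If all $\|\beta_{bk}\|\le r$, then $M_b\le H_b\le2M_b$ and $H_b\le4r^2\,\mathbb P(\chi_d^2\ge\mathrm{SNR}^2/4)$.*

(b) *Suppose that $\Sigma_k=\Sigma$ for all $k$ and $|\mathcal K_b|\ge2$. For distinct $k,l\in\mathcal K_b$, suppose that $p_{bk}$ and $\|\beta_{bk}-\beta_{bl}\|$ are bounded away from zero and infinity, and that $\Delta_{kl}=\|\Sigma^{-1/2}(\theta_{bk}-\theta_{bl})\|\to\infty$. Then*
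$$M_b=(1+o(1))\sqrt{\frac\pi2}\sum_{k<l}\sqrt{p_{bk}p_{bl}}\,\|\beta_{bk}-\beta_{bl}\|^2\,\frac{e^{-\Delta_{kl}^2/8}}{\Delta_{kl}}.$$
*If moreover $|\mathcal K_b|=2$, then $H_b/M_b\to4/\pi$.*

Part (b) adapts a known calculation for discrete inputs to a Gaussian channel (Alvarado et al., 2014). We use it only to interpret the theorems.

**Condition 1 (Regularity conditions).** For some $\lambda,r\ge1$ and $\kappa,\gamma,\eta\in(0,1]$, the following hold.

1. Every $\Sigma_k$ has its spectrum in $[1/\lambda,\lambda]$.
2. $\|\beta_{bk}\|\le r$ for $k\in\mathcal K_b$, and $\|\beta_{bk}-\beta_{bl}\|^2\ge\gamma$ for distinct $k,l\in\mathcal K_b$.
3. $\|\mu_k-\mu_l\|\ge(4+\kappa)r$ for $k\ne l$.
4. For every $b,k$, either $n_{bk}=0$ or $n_{bk}\ge\dfrac{r}{\eta\sqrt\gamma}\,\Lambda_b^2\sqrt{n_b}$.
5. $N_k\ge\kappa n/m$ for every $k$, and $B_k\ge2$ for some $k$.

Parts 1 and 2 are also assumed by Cao and Ma. Part 3 takes the place of their initialization assumption. Since $\lambda$ is arbitrary, it permits heavily overlapping clusters.

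Part 4 replaces their balance assumption, and $\eta$ is the small parameter of our theory. For fixed $r,\gamma,d$, one can take $\eta\to0$ as soon as each cluster present has $n_{bk}\gg\sqrt{n_b}\log^2n_b$. For fixed $r,\gamma$, and clusters of comparable size wherever present, one can take $d=o(m^{1/4})$. Part 5 asks only for an overall frequency of order $1/m$.

From here on, $C$, $\eta_0$ and the constants in $O(\cdot)$ depend only on $(K,\lambda,\kappa)$, unless further parameters are declared fixed.

### 3.2 Minimax Lower Bound of Batch Correction

Given $P$, let $\mathcal N(P)$ be the set of configurations $P'$ with the same batch sizes and covariances such that
$$|n'_{bk}-n_{bk}|\le\rho_bn_{bk}\ \ (k\in[K]),\qquad\|\theta'_{bk}-\theta_{bk}\|\le\rho_b\ \ (k\in\mathcal K_b),\qquad\rho_b=\frac{\sqrt{\eta\gamma}}{r\Lambda_b^{3/2}}.\tag{5}$$
The labels are otherwise arbitrary. Below, $M$, $H$ and $V$ are evaluated at $P$, and
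$$\zeta=\max_b\frac{H_b}{\gamma\min_{k\in\mathcal K_b}p_{bk}}.$$

**Theorem 1.** *If $P$ satisfies Condition 1 with $\eta\le\eta_0$, then*
$$\inf_{\hat g}\sup_{P'\in\mathcal N(P)}R(\hat g,P')\ge(1-C\sqrt\eta)(M+V).\tag{6}$$
*If in addition every batch contains all $K$ clusters, then*
$$\inf_{\hat g\ \mathrm{hard}}\ \sup_{P'\in\mathcal N(P)}R(\hat g,P')\ge(1-C\sqrt\eta-C\zeta^{1/3})(H+V).\tag{7}$$

Bounding the two terms separately would give only their maximum. The proof in Appendix A obtains their sum by splitting the Bayes risk of a single prior orthogonally.

### 3.3 Risk Bounds for Algorithm 1

**Theorem 2.** *If $P$ satisfies Condition 1 with $\eta\le\eta_0$, then Algorithm 1 with $q=\eta^{-1/2}$ satisfies*
$$R(\hat g^{\rm soft},P)\le(1+C\eta)(M+V),\qquad R(\hat g^{\rm hard},P)\le(1+C\sqrt\eta)(H+V).$$

**Corollary 1 (Exact minimax risk).** *Along any sequence of configurations satisfying Condition 1 with $(K,\lambda,\kappa)$ fixed and $\eta\to0$,*
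$$\inf_{\hat g}\sup_{P'\in\mathcal N(P)}R(\hat g,P')=(1+o(1))(M+V).$$
*If every batch contains all clusters and $\zeta\to0$, the corresponding minimax risk over hard corrections is $(1+o(1))(H+V)$.*

Both results are proved in Appendix B.

**Remark 1 (The regime of Cao and Ma).** Let $B,K\ge2$ and $d,\lambda,r,\gamma$ be fixed, let all $n_{bk}$ be comparable, and let $\mathrm{SNR}\to\infty$. The distances between centers then diverge, so Condition 1 holds with $\eta=O(n^{-1/2}\log^2n)$. Proposition 1 gives $\zeta\to0$. Within their own class of estimators, the local minimax risk is therefore
$$(1+o(1))\Big(H+\frac{B-1}n\sum_k\operatorname{tr}\Sigma_k\Big),\qquad H=O\big(\mathrm{SNR}^{d-2}e^{-\mathrm{SNR}^2/8}\big).$$
This sharpens both terms of (1), and both bounds now concern the expected loss. Given a good initialization, their upper bound also permits growing batch effects. Ours permits such growth within parts 3 and 4 of Condition 1.

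**Remark 2 (Many batches and missing clusters).** Under Condition 1, $V\asymp Bd/n$. Hence the second term of (1) is unattainable once $B$ grows polynomially in $n$. A cluster that is absent from a batch contributes nothing to $M$ or $V$ there. The lower bound holds even when the sets $\mathcal K_b$ are known, so not knowing them has no first-order cost.

**Remark 3 (The constant 4 cannot be lowered uniformly in $K$).** Let $d,K\ge2$, and let $z_1,\dots,z_{2K}$ be the vertices of a regular polygon of side $2r$. Let batch $b$ consist of $m$ draws from $N(z_b,I)$. Form clusters by pairing the batches either as $\{1,2\},\{3,4\},\dots$ or as $\{2,3\},\dots,\{2K,1\}$.

Both configurations have $\|\beta_{bk}\|=r$ and centers at least $4r\cos^2(\pi/2K)$ apart. Both satisfy the other parts of Condition 1 with $\eta\to0$ as $m\to\infty$. They give the data the same law, but the two batch effects of each cell differ by $2r\cos(\pi/2K)$. Every correction therefore has risk at least $r^2\cos^2(\pi/2K)\ge r^2/2$ under one of them.

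## 4 Discussion

**The connection with MoDaH and Harmony.** MoDaH assigns each cell to one cluster, whereas Harmony weights cluster-specific corrections by soft memberships. Our results quantify the difference between these two designs. Take $K=2$ and a common covariance in Remark 1, with $V=o(M)$. By Theorem 1 and Proposition 1, every hard correction, including MoDaH, has maximal risk over $\mathcal N(P)$ at least $4/\pi-o(1)$ times the minimax risk. This supports soft correction as a principle, though it gives no guarantee for Harmony itself.

**Potential future works.** Our theory does not cover a cluster that is present in a batch with fewer cells than part 4 of Condition 1 requires, nor a growing $K$. With missing clusters or bounded SNR, the unrestricted minimax risk is exact, but we locate the hard one only between $M+V$ and $H+V$, which differ by at most a factor of two. Finally, Step 1 is a theoretical device. A practical substitute with the accuracy of Lemma 2 would inherit Theorem 2.

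# Appendix

Throughout, $\eta_0$ is sufficiently small, and sums over $(b,k)$ are restricted to $k\in\mathcal K_b$. The symbol $O(x)$ may denote a vector of norm at most $Cx$. Put
$$\tau=\eta\sqrt\gamma/r\le\eta,\qquad\Psi=n(M+V).$$
Part 4 of Condition 1 and $n_{bk}\le n_b$ give
$$\Lambda_b^2\sqrt{n_b}\le\tau n_{bk},\qquad \frac1{n_b}\le\frac1{n_{bk}}\le\tau^2,\qquad\Lambda_b\le n_b,\qquad r^2\le n_b,\qquad\frac{r^2\tau^2}\gamma=\eta^2.\tag{8}$$
By part 5, $B\le K+\sum_k(B_k-1)\le(K+1)\sum_k(B_k-1)$. Hence
$$Bd\le CnV,\qquad B/m\le C\eta^2nV.\tag{9}$$
We also use the compound decision identity of Robbins (1951), which follows by grouping the cells by label. For any integrable $\psi$,
$$\sum_{i=1}^{n_b}\mathbb E\,\psi(a_{bi},X_{bi})=n_b\int\sum_kw_{bk}(x)\psi(k,x)f_b(x)\,dx.\tag{10}$$

## A Proof of Theorem 1

We need the following continuity statement, proved in Appendix F.

**Lemma 1.** *For some constant $C_*$, every $P'\in\mathcal N(P)$ satisfies*
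$$\|\mu'_k-\mu_k\|\le C_*\sqrt{\eta\gamma},\qquad\|\beta'_{bk}-\beta_{bk}\|\le C_*\sqrt{\eta\gamma}.$$
*Further, let $M'_b,H'_b$ be computed as in Definition 1 from any weights $p'$, means $\theta'$ and vectors $\beta'$ with $|p'_{bk}/p_{bk}-1|\le\rho_b$, $\|\theta'_{bk}-\theta_{bk}\|\le\rho_b$ and $\|\beta'_{bk}-\beta_{bk}\|\le C_*\sqrt{\eta\gamma}$. Then*
$$M'_b=(1+O(\sqrt\eta))M_b+O(n_b^{-8}),\qquad H'_b=(1+O(\sqrt\eta))H_b+O(n_b^{-8}).$$

**Step 1: The prior.** By (8),
$$\rho_b^2n_{bk}\ge\frac{\tau^2n_{bk}^2}{\eta\Lambda_b^3n_b}\ge\frac{\Lambda_b}\eta.\tag{11}$$
Independently for each batch, draw the labels $a'_{bi}$ i.i.d. from $(p_{bk})_k$, conditioned on the count constraints in (5). Chen and Yang (2026) use a similar label prior for clustering.

Independently of the labels and of each other, draw the coordinates of $\theta'_{bk}-\theta_{bk}$ in an eigenbasis of $\Sigma_k$ from the density $\ell^{-1}\cos^2(\pi x/2\ell)$ on $[-\ell,\ell]$, where $\ell=\rho_b/\sqrt d$. This density has Fisher information $\pi^2d/\rho_b^2$, which is at most $\pi^2\eta n_{bk}$ by (11).

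The prior is supported on $\mathcal N(P)$, so it suffices to bound its Bayes risk. For this purpose we may take $\hat g$ nonrandomized. Put $U_{bi}=\mathbb E[\beta'_{ba'_{bi}}\mid X,a']$. By orthogonality,
$$\mathbb E\sum_{b,i}\|\hat g_{bi}-\beta'_{ba'_{bi}}\|^2=\mathbb E\sum_{b,i}\|U_{bi}-\beta'_{ba'_{bi}}\|^2+\mathbb E\sum_{b,i}\|\hat g_{bi}-U_{bi}\|^2.\tag{12}$$
Lemma 1 gives
$$\|U_{bi}-\beta_{ba'_{bi}}\|\le C_*\sqrt{\eta\gamma}.\tag{13}$$

**Step 2: The estimation term.** Condition on $a'$. The errors $\varepsilon_{bk}=\theta'_{bk}-\mathbb E[\theta'_{bk}\mid X,a']$ are then independent and centered. The first term on the right of (12) becomes
$$\sum_{b,k}n'_{bk}\,\mathbb E\Big\|\varepsilon_{bk}-\sum_{b'}\frac{n'_{b'k}}{N'_k}\varepsilon_{b'k}\Big\|^2=\sum_{b,k}n'_{bk}\Big(1-\frac{n'_{bk}}{N'_k}\Big)\mathbb E\|\varepsilon_{bk}\|^2.$$

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Suppose that a normal mean has an absolutely continuous prior density on a compact interval, vanishing at the endpoints, with Fisher information $J$. Then the Bayes risk from $N$ observations of variance $\sigma^2$ is at least $(N/\sigma^2+J)^{-1}$.

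Applied to each coordinate, this gives $\mathbb E\|\varepsilon_{bk}\|^2\ge(1-C\eta)\operatorname{tr}\Sigma_k/n'_{bk}$. Since $\sum_b(1-n'_{bk}/N'_k)=B_k-1$, the first term in (12) is at least $(1-C\eta)nV$.

**Step 3: The label term.** Let $I_{bi}$ be the event that the count constraints of batch $b$ hold whichever value in $\mathcal K_b$ is given to $a'_{bi}$. It depends only on the other labels.

Under unconditioned i.i.d. labels, $I_{bi}$ contains the event that $|n'_{bk}-n_{bk}|\le\rho_bn_{bk}-1$ for all $k\in\mathcal K_b$. By Chebyshev's inequality and (11), that event has probability at least $1-C\eta$. Conditioning on the constraints can only increase the probability of $I_{bi}$, so $\mathbb P(I_{bi})\ge1-C\eta$.

Let $f'_b,w'_{bk},v'_b,c'_b,M'_b,H'_b$ be computed from $(p_b,\theta'_b,\beta_b)$. On $I_{bi}$, given $\theta'$ and the other labels, $X_{bi}$ has density $f'_b$. Given $X$ as well, $a'_{bi}$ equals $k$ with probability $w'_{bk}(X_{bi})$.

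Under this last conditioning $\hat g_{bi}$ is fixed, and $U_{bi}$ takes some value $U_{bi}(k)$ when $a'_{bi}=k$. Thus, on $I_{bi}$, the conditional expectation of $\|\hat g_{bi}-U_{bi}\|^2$ is at least
$$\sum_{k<l}w'_{bk}(X_{bi})w'_{bl}(X_{bi})\|U_{bi}(k)-U_{bi}(l)\|^2\ge(1-C\sqrt\eta)\,v'_b(X_{bi}),$$
by (13) and part 2 of Condition 1. Lemma 1 now yields
$$\mathbb E\|\hat g_{bi}-U_{bi}\|^2\ge(1-C\sqrt\eta)\,\mathbb P(I_{bi})\,\mathbb EM'_b\ge(1-C\sqrt\eta)M_b-Cn_b^{-8}.$$
Summing over cells and absorbing the remainder by (9) proves (6).

**Step 4: Hard corrections.** Let $s=(1+2C_*)(\sqrt\eta+\zeta^{1/3})$. We may assume $s<1/2$, since otherwise (7) is trivial for large $C$. Fix $b$. Let $J_b$ be the event, determined by $X$, that each of the $K$ vectors $\beta_{bk}$ is within $s\sqrt\gamma$ of a value of $\hat g$ in batch $b$.

The $K$ balls involved are disjoint, and $\hat g$ takes at most $K$ values in the batch. Hence on $J_b$ every $\hat g_{bi}$ is within $s\sqrt\gamma$ of some $\beta_{bl}$. By (13), $\|\hat g_{bi}-U_{bi}(k)\|\ge(1-2s)\|\beta_{bl}-\beta_{bk}\|$ for all $k$. On $I_{bi}\cap J_b$, the conditional expectation in Step 3 is therefore at least $(1-2s)^2c'_b(X_{bi})$.

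Off $J_b$, every cell of some cluster has $\|\hat g_{bi}-U_{bi}\|\ge s\sqrt\gamma/2$. The sum of squares over the batch is then at least $L=s^2\gamma\min_kn_{bk}/8$.

With $\Xi=\sum_i\mathbb I\{I_{bi}\}c'_b(X_{bi})$, the two cases give
$$\mathbb E\sum_i\|\hat g_{bi}-U_{bi}\|^2\ge(1-2s)^2\,\mathbb E\min(\Xi,L)\ge(1-2s)^2\Big(\mathbb E\,\Xi-\frac{\mathbb E\,\Xi^2}{4L}\Big).$$
Here $\mathbb E\,\Xi\ge(1-C\eta)n_b\mathbb EH'_b$. To bound $\mathbb E\,\Xi^2$, drop the indicators and remove the conditioning on the counts, at the cost of a factor $2$. The cells are then i.i.d. given $\theta'$, and $c'_b\le4r^2$. With Lemma 1,
$$\mathbb E\,\Xi^2\le2\,\mathbb E\big[(n_bH'_b)^2+4r^2n_bH'_b\big]\le C(n_bH_b+r^2)\,n_b\mathbb EH'_b.$$
By (8) and the definition of $\zeta$, we have $(n_bH_b+r^2)/L\le8(\zeta+\eta^2)/s^2\le16s$. Batch $b$ thus contributes at least $(1-Cs)n_bH_b-Cn_b^{-7}$. Together with Step 2 and (9), this proves (7). ∎

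## B Proofs of Theorem 2 and Corollary 1

Two lemmas are needed. The first, proved in Appendix D, gives the accuracy of Step 1.

**Lemma 2.** *With probability at least $1-Cn_b^{-10}$, the mixture $G_b$ has exactly $|\mathcal K_b|$ components, and their parameters $(\tilde p_{bk},\tilde\theta_{bk},\tilde\Sigma_{bk})$ can be indexed by $\mathcal K_b$ so that*
$$\max_k\max\big\{|\tilde p_{bk}/p_{bk}-1|,\ \|\tilde\theta_{bk}-\theta_{bk}\|,\ \|\tilde\Sigma_{bk}-\Sigma_k\|\big\}\le t\Lambda_b^{-3/2}\tag{14}$$
*holds with $t=C\tau$.*

By the Gaussian tail bound, we can fix $C_0$ so that the ball $\{x:\|x-\theta_{bk}\|^2\le C_0\Lambda_b\}$ has probability at least $1-n_b^{-11}$ under $N(\theta',\Sigma_k)$ whenever $\|\theta'-\theta_{bk}\|\le1$. Let $T_b$ be the union of these balls over $k\in\mathcal K_b$.

The second lemma, proved in Appendix E, shows that parameter errors affect the posterior weights essentially only where the label is uncertain.

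**Lemma 3.** *There are constants $C_1\ge C_0$ and $t_0>0$ with the following property. Let a mixture with covariance spectra in $[1/\lambda,\lambda]$ satisfy (14) with $t\le t_0$, and denote its component densities and posterior weights by $\tilde\phi_{bk}$ and $\tilde w_{bk}$. For $x\in T_b$ and $y_k=\|x-\theta_{bk}\|$:*

(a) *if $y_k^2\le C_1\Lambda_b$, then $\big|\log\frac{\tilde p_{bk}\tilde\phi_{bk}(x)}{p_{bk}\phi_{bk}(x)}\big|\le Ct\Lambda_b^{-1/2}$;*

(b) *if $y_k^2>C_1\Lambda_b$, then $(1+y_k)(w_{bk}(x)+\tilde w_{bk}(x))\le n_b^{-10}$;*

(c) *in both cases, $(1+y_k)|\tilde w_{bk}(x)-w_{bk}(x)|\le Ct\,w_{bk}(x)(1-w_{bk}(x))+Cn_b^{-9}$.*

**Step 1: Oracle sums.** Define
$$W_{bk}=\sum_iw_{bk}(X_{bi}),\qquad Q_{bk}=\sum_iw_{bk}(X_{bi})(1-w_{bk}(X_{bi})),$$
$$S_{bk}=\sum_iw_{bk}(X_{bi})(X_{bi}-\theta_{bk})\,\mathbb I\{\|X_{bi}-\theta_{bk}\|^2\le C_1\Lambda_b\},$$
$$Y_{bk}=\sum_iw_{bk}(X_{bi})\big(g_b(X_{bi})-\beta_{ba_{bi}}\big).$$
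By (10) and the symmetry of $\phi_{bk}$ about its mean, $\mathbb EW_{bk}=n_{bk}$ and $\mathbb ES_{bk}=\mathbb EY_{bk}=0$. The summands are independent. Bounding their variances by second moments and using (10) again, we obtain
$$\mathbb E\|S_{bk}\|^2\le n_{bk}\operatorname{tr}\Sigma_k,\qquad\mathbb E\|Y_{bk}\|^2\le n_bM_b,\qquad\operatorname{Var}W_{bk}\le\mathbb EQ_{bk}\le\frac{n_bM_b}\gamma.\tag{15}$$
For the last chain, take the second moment of $w_{bk}(X_{bi})$ about the constant $\mathbb I\{a_{bi}=k\}$, and use $\gamma w_{bk}(1-w_{bk})\le v_b$.

**Step 2: A single batch.** Call batch $b$ *good* if the conclusion of Lemma 2 holds, all its cells lie in $T_b$, and
$$|W_{bk}-n_{bk}|+\|S_{bk}\|\le C\Lambda_b\sqrt{n_b}\le C\tau n_{bk}\quad\text{for all }k\in\mathcal K_b.$$
Call it *bad* otherwise. The summands of $W_{bk}$ and $S_{bk}$ have norms at most $1$ and $\sqrt{C_1\Lambda_b}$. By (15) and the bounded differences inequality, a batch is bad with probability at most $Cn_b^{-10}$.

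In a good batch, index the fitted components by $\mathcal K_b$. Put $e_{bk}=\hat\theta_{bk}-\theta_{bk}$ and $\xi_{bk}=\tau Q_{bk}+n_b^{-8}$. Summing Lemma 3(b) and (c) over the cells gives
$$|\hat n_{bk}-W_{bk}|+\|\hat n_{bk}e_{bk}-S_{bk}\|\le C\xi_{bk}.\tag{16}$$
Lemma 3 is deterministic, so it does not matter that $G_b$ was fitted to the same cells. Since $Q_{bk}\le W_{bk}\le2n_{bk}$, it follows that
$$\hat n_{bk}=(1+O(\tau))n_{bk},\qquad\|e_{bk}\|\le C\tau,\qquad\Big\|e_{bk}-\frac{S_{bk}}{n_{bk}}\Big\|\le C\,\frac{\xi_{bk}+\tau\|S_{bk}\|}{n_{bk}}.\tag{17}$$
The same bound on $Q_{bk}$ gives $\xi_{bk}^2/n_{bk}\le4\tau^2Q_{bk}+2n_b^{-16}$. By (8), (9) and (15),
$$r^2\,\mathbb E\sum_{b\ \rm good}\sum_k\frac{\xi_{bk}^2}{n_{bk}}\le C\eta^2\Psi.\tag{18}$$

**Step 3: Matching.** Let $Z=\sum_{b\ \rm bad}n_b^2$, so that $\mathbb EZ\le CBm^{-8}$. Let $N_*=\kappa n/m\le\min_kN_k$. Let $\mathcal E$ be the event that $Z\le\tau N_*$ and all pivots come from good batches.

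In a good batch, $\|\hat\theta_{bk}-\mu_k\|\le r+C\tau<(1+\kappa/4)r$. By part 3 of Condition 1, two components of good batches are within $(2+\kappa/2)r$ of each other exactly when they represent the same cluster. As long as the pivots are good, each round therefore labels all good components of one new cluster and no other good components.

If $Z\le\tau N_*$, the good components of each cluster have total weight at least $N_*/2$. The bad components have total weight at most $Z$. Given the data and good earlier pivots, the next pivot is thus bad with probability at most $2Z/N_*$. With Markov's inequality and $\tau\ge m^{-1/2}$,
$$\mathbb P(\mathcal E^c)\le\frac{C\,\mathbb EZ}{\tau N_*}\le\frac{CBm^{-6}}n.$$

Both outputs have squared error at most $4r^2$ per cell. The event $\mathcal E^c$ and the bad batches therefore contribute at most
$$4r^2n\,\mathbb P(\mathcal E^c)+4\,\mathbb EZ\le C\eta^2\Psi\tag{19}$$
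to $nR$. From now on we work on $\mathcal E$. We rename the labels of Step 3 of the algorithm to agree with the true clusters, which does not change the output.

**Step 4: The batch effects.** Let $\hat N_k$ be the total weight with label $k$. Then $\hat N_k=(1+O(\tau))N_k$. Every component with label $k$, good or bad, has its mean within $4r$ of $\mu_k$. Using $\sum_bn_{bk}\beta_{bk}=0$ and $rn_b\le n_b^2$, we get
$$\hat N_k(\hat\mu_k-\mu_k)=\sum_{b\ \rm good}\big[\hat n_{bk}e_{bk}+(\hat n_{bk}-n_{bk})\beta_{bk}\big]+O(Z).\tag{20}$$

For good $b$, let $\delta_{bk}=\hat\beta_{bk}-\beta_{bk}$. Projection onto a ball containing $\beta_{bk}$ cannot increase the error. Hence (17) and (20) give
$$\|\delta_{bk}\|\le\|e_{bk}-(\hat\mu_k-\mu_k)\|\le Cr\tau=C\eta\sqrt\gamma.\tag{21}$$

For the sharp bound, insert (16) into (20). In a bad batch, $\|S_{bk}\|+r|W_{bk}-n_{bk}|\le Cn_b^2$, so the oracle sums can be extended to all batches at a cost $O(Z)$. With $S_k=\sum_bS_{bk}$,
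$$\Big\|\hat\mu_k-\mu_k-\frac{S_k}{N_k}\Big\|\le\frac C{N_k}\Big(\tau\|S_k\|+\Big\|\sum_b(W_{bk}-n_{bk})\beta_{bk}\Big\|+r\sum_{b\ \rm good}\xi_{bk}+Z\Big).$$
Multiply the square of this bound by $N_k$ and take expectations on $\mathcal E$. Each of the four terms contributes $O(\eta^2\Psi)$:

- The first contributes at most $C\tau^2d$, by (15) and independence of the batches.
- The second contributes at most $Cr^2nM/(\gamma N_k)\le C\eta^2nM$, by (15) and (8).
- The third is covered by (18), since $(\sum_b\xi_{bk})^2/N_k\le\sum_b\xi_{bk}^2/n_{bk}$.
- The fourth contributes at most $C\,\mathbb EZ$, since $Z\le N_k$ on $\mathcal E$.

Similarly, (17), (18), (15) and (9) give $\mathbb E\sum_{b\ \rm good}\sum_kn_{bk}\|e_{bk}-S_{bk}/n_{bk}\|^2\le C\eta^2\Psi$.

The $S_{bk}$ are centered and independent over $b$, so the leading term satisfies
$$\mathbb E\sum_{b,k}n_{bk}\Big\|\frac{S_{bk}}{n_{bk}}-\frac{S_k}{N_k}\Big\|^2=\sum_{b,k}\Big(\frac1{n_{bk}}-\frac1{N_k}\Big)\mathbb E\|S_{bk}\|^2\le nV.$$
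By the first inequality in (21) and Minkowski's inequality,
$$\mathbb E\Big[\mathbb I\{\mathcal E\}\sum_{b\ \rm good}\sum_kn_{bk}\|\delta_{bk}\|^2\Big]\le\big(\sqrt{nV}+C\eta\sqrt\Psi\big)^2\le nV+C\eta\Psi.\tag{22}$$

**Step 5: The soft correction.** In a good batch, write $\hat g^{\rm soft}_{bi}-\beta_{ba_{bi}}=u_{bi}+u'_{bi}$, where
$$u_{bi}=g_b(X_{bi})-\beta_{ba_{bi}}+\sum_kw_{bk}(X_{bi})\delta_{bk},\qquad u'_{bi}=\sum_k(\tilde w_{bk}-w_{bk})(X_{bi})\,\hat\beta_{bk}.$$
By Lemma 3(c), $\sum_i\|u'_{bi}\|^2\le Cr^2(\tau^2\sum_kQ_{bk}+n_b^{-17})$. The expected sum of these bounds over $b$ is at most $C\eta^2\Psi$.

For $u_{bi}$, expand the square and use convexity:
$$\sum_i\|u_{bi}\|^2\le\sum_i\|g_b(X_{bi})-\beta_{ba_{bi}}\|^2+\sum_kW_{bk}\|\delta_{bk}\|^2+2\sum_k\langle\delta_{bk},Y_{bk}\rangle.$$
The first sum has expectation $n_bM_b$ by (10). In the second, $W_{bk}\le(1+C\tau)n_{bk}$. In the third, $1/n_{bk}\le\tau^2$ gives
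$$2\langle\delta_{bk},Y_{bk}\rangle\le\tau n_{bk}\|\delta_{bk}\|^2+\tau\|Y_{bk}\|^2.$$
By (15) and (22), the expected sum of $\|u_{bi}\|^2$ over good batches on $\mathcal E$ is at most $(1+C\eta)\Psi$. Minkowski's inequality and (19) prove the first bound of Theorem 2.

**Step 6: The hard correction.** Put $\bar c_{bl}=n_b^{-2}+c_{bl}$ and $\nu_{bl}=\bar c_{bl}^{-q}/\sum_j\bar c_{bj}^{-q}$. These are nonrandom functions of $x$.

In a good batch, (21) and part 2 of Condition 1 show that, for $k\ne l$, both $\|\hat\beta_{bk}-\hat\beta_{bl}\|$ and $\|\beta_{bk}-\hat\beta_{bl}\|$ equal $(1+O(\eta))\|\beta_{bk}-\beta_{bl}\|$. With Lemma 3(c) and $r^2n_b^{-9}\le\eta n_b^{-2}$,
$$n_b^{-2}+\sum_k\tilde w_{bk}(X_{bi})\|\hat\beta_{bk}-\hat\beta_{bl}\|^2=(1+O(\eta))\,\bar c_{bl}(X_{bi}).$$
Since $q=\eta^{-1/2}$, the algorithm selects $l$ with probability at most $(1+C\sqrt\eta)\nu_{bl}(X_{bi})$. Averaged over this selection, the squared error of the cell is at most
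$$\|\delta_{ba_{bi}}\|^2+(1+C\sqrt\eta)\sum_l\nu_{bl}(X_{bi})\|\beta_{bl}-\beta_{ba_{bi}}\|^2.$$

By (10), the last sum has total expectation $n_b\int\sum_l\nu_{bl}c_{bl}f_b$ over the batch. Jensen's inequality gives
$$\sum_l\nu_{bl}c_{bl}\le\Big(\sum_l\nu_{bl}\bar c_{bl}^{\,q}\Big)^{1/q}\le K^{1/q}\min_l\bar c_{bl}\le(1+C\sqrt\eta)(c_b+n_b^{-2}).$$
Now (22), (19), (9) and $M\le H$ prove the second bound. ∎

**Proof of Corollary 1.** The lower bounds are Theorem 1. By Lemma 1, every $P'\in\mathcal N(P)$ satisfies Condition 1 with $(r,\kappa,\gamma,\eta)$ replaced by $((1+C_*\sqrt\eta)r,\ \kappa/2,\ \gamma/2,\ 4\eta)$. It has the same $V$ as $P$. By Lemma 1 and (9), its values of $M+V$ and $H+V$ are within a factor $1+O(\sqrt\eta)$ of those at $P$. Theorem 2, applied with the new parameters, gives the upper bounds. ∎

## C Proof of Proposition 1

(a) The posterior mean minimizes the posterior squared error, so $v_b\le c_b\le\sum_lw_{bl}c_{bl}=2v_b$. Next, $H_b$ is at most the risk of selecting the index $l$ that maximizes $\phi_{bl}(X)$. For a cell of cluster $k$, this rule errs only if $\|\Sigma_k^{-1/2}(X-\theta_{bk})\|\ge\mathrm{SNR}/2$. An error costs at most $4r^2$.

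(b) Drop the index $b$ and whiten the observations. For a pair $k<l$, put $z(x)=\log(p_k\phi_k(x)/p_l\phi_l(x))$ and $\bar\theta=(\theta_k+\theta_l)/2$. Completing the square gives
$$\int w_kw_lf=\sqrt{p_kp_l}\,e^{-\Delta_{kl}^2/8}\ \mathbb E\,\frac{w_k(X)+w_l(X)}{2\cosh(z(X)/2)},\qquad X\sim N(\bar\theta,I).$$
Here $z(X)\sim N(\log(p_k/p_l),\Delta_{kl}^2)$. Its density multiplied by $\sqrt{2\pi}\Delta_{kl}$ is at most $1$ and tends to $1$ pointwise. Since $\int dz/(2\cosh(z/2))=\pi$, the expectation is at most $\sqrt{\pi/2}/\Delta_{kl}$. Writing $\Delta_{\min}$ for the smallest distance, pairs with $\Delta_{kl}^2>\frac32\Delta_{\min}^2$ are therefore negligible on both sides of the claim.

For any other pair and $j\notin\{k,l\}$,
$$R_j^2:=\|\theta_j-\bar\theta\|^2=\tfrac12(\Delta_{jk}^2+\Delta_{jl}^2)-\tfrac14\Delta_{kl}^2\ge\tfrac5{12}\Delta_{kl}^2.$$
Conditionally on any fixed value of $z(X)$, we have
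$$\log\frac{\phi_j(X)}{\phi_k(X)}=-\tfrac12\big(R_j^2-\tfrac14\Delta_{kl}^2\big)+O_{\mathbb P}(R_j)\to-\infty.$$
Thus $w_k(X)+w_l(X)\to1$ in conditional probability, and dominated convergence gives the formula for $M_b$.

With two clusters, $H_b=\|\beta_k-\beta_l\|^2\int\min(p_k\phi_k,p_l\phi_l)$. The same calculation applies with $e^{-|z|/2}$, whose integral is $4$, in place of $1/(2\cosh(z/2))$. ∎

## D Proof of Lemma 2

Let $F,G\in\mathcal G$. Pair a component of $F$ with a component of $G$ if their means are less than $1$ apart. By the separation in $\mathcal G$, no component belongs to two pairs. The components thus split into *blocks*, each a pair or a singleton.

For a pair $(p,\theta,\Sigma)$, $(p',\theta',\Sigma')$, define the discrepancy
$$D_j=|p-p'|+ps,\qquad s=\|\theta-\theta'\|+\|\Sigma-\Sigma'\|.$$
For a singleton, let $D_j$ be its weight.

**Lemma 4.** *We have $\max_jD_j\le C\|F-G\|_{\mathcal A}$, where $C$ depends only on $K$ and $\lambda$.*

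The proof follows the strong identifiability arguments of Chen (1995) and Ho and Nguyen (2015). We give it because we need uniformity in the dimension, the means and the weights.

*Proof.* Project onto a nonzero subspace of dimension at most $3K$ that contains all the means and, for each pair, an eigenvector of $\Sigma-\Sigma'$ attaining its operator norm. The projection preserves the spectral bounds, the blocks and their discrepancies. The preimage of a box belongs to $\mathcal A$. It therefore suffices to prove the inequality in each fixed dimension, with boxes in place of $\mathcal A$.

Suppose that it fails. Then there is a sequence $(F,G)$ with $D_1=\max_jD_j>0$ and $\sup_{\text{boxes }A}|F(A)-G(A)|/D_1\to0$. Translate so that one mean of block $1$ is the origin. A pair contributes
$$\frac{p-p'}{D_1}\,\phi'+\frac{ps}{D_1}\cdot\frac{\phi-\phi'}s$$
to the density of $(F-G)/D_1$, with the second term read as zero if $s=0$. A singleton contributes $\pm D_j/D_1$ times a Gaussian density.

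Pass to a subsequence along which the block structure is constant and the following all converge: the bounded coefficients above, the covariances, and the directions $(\theta-\theta',\Sigma-\Sigma')/s$. We may also assume that the means in each block either converge or tend to infinity. A block of the second kind contributes a function that tends to zero uniformly on bounded sets.

Each remaining block converges uniformly on bounded sets. A singleton tends to a multiple of a Gaussian density. For a pair, let $(\alpha_1,\alpha_2)$ be the limit of its two coefficients. There are two cases.

- If $s\to s_\infty>0$, the limit is $\alpha_1\phi'+\alpha_2(\phi-\phi')/s_\infty$, with $\phi\ne\phi'$.
- If $s\to0$, the limit is $(\alpha_1+\alpha_2\Pi)\phi$. Here $\Pi$ is the derivative of $\log\phi$ in a nonzero parameter direction, which is a nonconstant polynomial in $x$.

The limit for block $1$ is nonzero, since the absolute values of its coefficients sum to one. Means in different blocks stay at least $1$ apart. We obtain a sum $\sum_j\Pi_j\phi_j$ of distinct Gaussian densities with polynomial coefficients, not all zero. It integrates to zero over every box, so it vanishes identically.

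Restrict this sum to a generic line, on which the nonzero $\Pi_j$ remain nonzero and all $\log(\phi_j/\phi_l)$, $j\ne l$, remain nonconstant polynomials. Toward one end of the line, one of the densities with a nonzero coefficient dominates all the others at least exponentially. The sum cannot vanish, a contradiction. ∎

We now prove Lemma 2. Let $F_b$ have density $f_b$. Its means are at least $(2+\kappa)r$ apart, and (8) bounds its weights from below, so $F_b\in\mathcal G_b$.

The class $\mathcal A$ has VC dimension at most $Cd$ (Blumer et al., 1989, Lemma 3.2.3). For $N$ i.i.d. observations, the expected uniform deviation over a class of VC dimension $v$ is at most $C\sqrt{v/N}$ (Vershynin, 2018, Theorem 8.3.23). Apply this bound and the bounded differences inequality to each cluster of batch $b$. With probability at least $1-Cn_b^{-10}$, the empirical distribution is within
$$\sum_kp_{bk}\,C\sqrt{\Lambda_b/n_{bk}}\le C\sqrt{\Lambda_b/n_b}$$
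of $F_b$ in $\|\cdot\|_{\mathcal A}$. On this event, $\|G_b-F_b\|_{\mathcal A}\le C\sqrt{\Lambda_b/n_b}$.

By Lemma 4, every block has discrepancy at most $C\sqrt{\Lambda_b/n_b}$. This is less than $\Lambda_b/\sqrt{n_b}$, because $\Lambda_b\ge2\log(1/\eta)$ is large. Hence there are no singletons. Dividing by $p_{bk}$ bounds the left side of (14) by $C\sqrt{\Lambda_bn_b}/n_{bk}\le C\tau\Lambda_b^{-3/2}$. ∎

*A finite search for fixed $d$.* The same proof applies with axis-parallel boxes in place of $\mathcal A$ and constants depending on $d$. Restrict $\mathcal G_b$ to weights in $n_b^{-1}\mathbb Z$, means in $n_b^{-1}\mathbb Z^d$ within distance $n_b$ of an observation, and covariances in a minimal $n_b^{-1}$-net. This leaves polynomially many candidates. With probability at least $1-n_b^{-10}$, one of them is within $O(1/n_b)$ of $F_b$ in total variation, which suffices for the argument above. The distance of each candidate to the empirical distribution is a maximum over $O(n_b^{2d})$ boxes.

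## E Proof of Lemma 3

Drop the index $b$, except on $n_b$, and put $u=t\Lambda^{-3/2}$.

(a) The spectral bounds give $|\log\det\tilde\Sigma_k-\log\det\Sigma_k|\le\lambda du$ and $\|\tilde\Sigma_k^{-1}-\Sigma_k^{-1}\|\le\lambda^2u$. The logarithm in (a) is therefore at most $Cu(d+y_k^2)$ in absolute value. This proves (a) for any fixed $C_1$.

(b) Since $x\in T_b$, some $j$ has $y_j^2\le C_0\Lambda$. Both $p_j$ and $\tilde p_j$ are at least $1/(2n_b)$. Comparing component $k$ with component $j$ shows that, for $y_k\ge2$,
$$\max(w_k,\tilde w_k)\le2n_b\lambda^d\exp\Big(\frac{\lambda(y_j+1)^2}2-\frac{(y_k-1)^2}{2\lambda}\Big)\le\exp\Big(C\Lambda-\frac{y_k^2}{8\lambda}\Big).$$
This proves (b) once $C_1$ is large enough.

(c) For $y_k^2>C_1\Lambda$, the claim follows from (b). Let $\omega_k$ and $\tilde\omega_k$ be the weights $w_k$ and $\tilde w_k$ renormalized over the remaining indices. By (b), renormalizing changes each weight by at most $Kn_b^{-10}$.

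If only one index remains, then $\omega_k=\tilde\omega_k=1$. Otherwise, by (a), the log-odds of $\tilde\omega_k$ and $\omega_k$ differ by some $z$ with $|z|\le Ct\Lambda^{-1/2}$. Hence
$$|\tilde\omega_k-\omega_k|=\frac{\omega_k(1-\omega_k)|e^z-1|}{1-\omega_k+\omega_ke^z}\le Ct\Lambda^{-1/2}\omega_k(1-\omega_k).$$
Multiply by $1+y_k\le C\sqrt\Lambda$, return to the original weights, and use $\Lambda\le n_b$. ∎

## F Proof of Lemma 1

Put $t=\sqrt{\eta\gamma}/r\le\sqrt\eta$, so that $\rho_b=t\Lambda_b^{-3/2}\le t$. Since $\sum_bn_{bk}\beta_{bk}=0$,
$$N'_k(\mu'_k-\mu_k)=\sum_bn'_{bk}(\theta'_{bk}-\theta_{bk})+\sum_b(n'_{bk}-n_{bk})\beta_{bk}.$$
The right side has norm at most $CrtN_k$, and $N'_k\ge N_k/2$. The first assertion follows.

For the second, write $M_b=\sum_k\int v_b\,p_{bk}\phi_{bk}$, and likewise for $M'_b$. Restrict the $k$th integral to the ball $\{x:\|x-\theta_{bk}\|^2\le C_0\Lambda_b\}$. This changes either quantity by $O(r^2n_b^{-11})$.

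On that ball, Lemma 3 gives
$$p'_{bk}\phi'_{bk}=(1+O(t))\,p_{bk}\phi_{bk},\qquad w'_{bl}=(1+O(t))\,w_{bl}+O(n_b^{-9})\quad\text{for all }l.$$
Also $\|\beta'_{bj}-\beta'_{bl}\|=(1+O(\sqrt\eta))\|\beta_{bj}-\beta_{bl}\|$ by part 2 of Condition 1. Therefore
$$v'_b=(1+O(\sqrt\eta))\,v_b+O(r^2n_b^{-9}),\qquad c'_b=(1+O(\sqrt\eta))\,c_b+O(r^2n_b^{-9}).$$
Integrating and using $r^2\le n_b$ proves the claim for $M_b$. The same argument with $c_b$ in place of $v_b$ proves it for $H_b$. ∎
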